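\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Subordination and Critical Order for Fractional\\ Conflict-Controlled Systems with State-Convex Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare time-invariant conflict-controlled systems that have the same Lipschitz right-hand side and Caputo derivatives of different orders $0<\alpha<\beta$. Suppose that the Hamiltonian is convex in the state. We prove that every convex tube in which the control can retain the motion at the order $\beta$ yields an explicit averaged tube in which it can retain the motion at the order $\alpha$. Retention is required on every bounded time interval and with any prescribed accuracy. Conversely, if this subordination principle holds for a system and all its shifts by a constant drift, then the Hamiltonian is convex in the state. The convexity assumption covers linear systems with arbitrarily varying uncertain coefficients. Under it, the orders at which the origin is locally uniformly stabilizable form an open interval $(0,\alpha_*)$, and the decay rate $t^{-\alpha}$ is attainable at each of them. This extends Matignon's stability threshold to systems with controls and disturbances. If the Hamiltonian is also non-negative, retention in a convex set at any order $\alpha<1$ is equivalent to retention in the ordinary differential game of the same dimension.

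\medskip\noindent
\textbf{Keywords:} fractional differential equation, differential game, subordination, mutual aiming, robust stabilization, Gr\"unwald--Letnikov coefficients.
\end{abstract}

\section{Introduction}

This paper studies how the result that a control can guarantee against disturbances depends on the order of the Caputo derivative in the equation of motion. For fractional calculus, we refer to \cite{SKM,Diethelm}.

In \cite{G19}, a conflict-controlled system of an order $\alpha\in(0,1)$ was approximated, by means of Gr\"unwald--Letnikov (G.-L.) differences, by a first order system with delays, and a mutual aiming procedure was found that keeps the two motions close. The purpose was to carry solutions of control problems over to fractional systems. This led to the existence of the game value \cite{G20}, and a Hamilton--Jacobi theory has since been developed (see \cite{G24} and the references there). These results concern a fixed order and a bounded time interval. They do not tell whether a solution found at one order, for instance in the ordinary differential game, is of any use at another.

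For linear equations with constant coefficients and no inputs, there are two classical answers. The subordination principle of Pr\"uss and Bazhlekova \cite{Pruss,Bazh} represents the solution of a lower order as a time average of the solution of a higher order. Matignon's theorem \cite{Mat} shows that asymptotic stability holds exactly for the orders below a certain threshold. Both rest on the Laplace transform of the equation, which is not available when the coefficients are driven by a disturbance or by feedback. For such systems, the comparison results known to us start from the order one. They use convex Lyapunov functions \cite{Chen,G18,TT} (see also \cite{GDM}) or, for linear equations, the chronological Feynman--Kac formula \cite{Kol}. At a fixed order, there are tests based on common Lyapunov functions \cite{HTV} and results on small time-dependent perturbations \cite{CDT}.

The first part of the paper establishes a subordination principle for conflict-controlled systems of any two orders and determines its exact scope (Theorem~\ref{T1}). A time-invariant Lipschitz system and all its shifts by a constant drift obey the principle if and only if the Hamiltonian is convex in the state. For such Hamiltonians, lowering the order never worsens the guaranteed bound on a convex function of the state over the half-line. In the proof, the system of the lower order is aimed at the mean of an ensemble of motions of the higher order. The weights of the ensemble are built from the G.-L. coefficients, and its mean is asymptotically a motion of the G.-L. type used in \cite{G19}.

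The second part concerns the same class of Hamiltonians. We show that local uniform stabilizability with an arbitrarily slow rate improves itself to the rate $t^{-\alpha}$ and persists under small changes of the order. Together with subordination, this gives a critical order (Theorem~\ref{T2}). To our knowledge, this is new even for linear switched systems without control. Finally, if the disturbance can neutralize the control, then retention problems for convex sets at the orders $\alpha<1$ reduce exactly to ordinary differential games (Theorem~\ref{T3}).

Sect.~\ref{S2} contains auxiliary estimates. The system and the retention problem are described in Sect.~\ref{S3}, and the mutual aiming procedure in Sect.~\ref{S4}. The subordination principle is proved in Sect.~\ref{S5}, and Sect.~\ref{S6} shows what can happen without convexity. The critical order is the subject of Sect.~\ref{S7}. The reduction to an ordinary game is proved in Sect.~\ref{S8} and illustrated in Sect.~\ref{S9}. Sect.~\ref{S10} concludes.

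\section{Preliminaries}\label{S2}

\subsection{Notations}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm in $\R^n$, and $B(r)=\{x:\|x\|\le r\}$. The letter $C$ denotes constants that may change from line to line. A \emph{kernel} is a positive function $k$ on $(0,\infty)$ that is integrable on bounded intervals. It is extended by zero to $t\le0$, and $(k*w)(t)=\int_0^tk(t-\tau)w(\tau)\,d\tau$. For $\alpha>0$, we put
\[
k_\alpha(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad I^\alpha w=k_\alpha*w,\qquad E_\alpha(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(1+\alpha j)}.
\]
Three standard facts about a kernel $k$ on a segment $[0,T]$ are needed.
\begin{itemize}
\item[$(k.1)$] Convolution with $k$ takes bounded subsets of $L^\infty$ to bounded equicontinuous families. Hence, on such subsets, it takes weak$^*$ convergence to uniform convergence.
\item[$(k.2)$] Let $a,\mu,\omega\ge0$ and $\mu\int_0^Te^{-\omega t}k(t)\,dt\le1/2$. If a bounded measurable function $\varphi\ge0$ satisfies $\varphi\le a+\mu\,k*\varphi$, then $\varphi(t)\le2ae^{\omega t}$.
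\item[$(k.3)$] The restriction of $k*w$ to $[0,t]$ determines $w$ almost everywhere on $[0,t]$.
\end{itemize}
The first follows from the continuity of translations in $L^1$, the second from an estimate of $\sup_t e^{-\omega t}\varphi(t)$, and the third is Titchmarsh's convolution theorem.

\subsection{Gr\"unwald--Letnikov Sums}

For $\alpha\in\R$, define $a^\alpha_j$ by $(1-q)^{-\alpha}=\sum_{j\ge0}a_j^\alpha q^j$. By Stirling's formula, $|a^\alpha_j|\le C(1+j)^{\alpha-1}$ locally uniformly in $\alpha$, and $a_j^\alpha=k_\alpha(j)+O(j^{\alpha-2})$ for $\alpha>0$. For $\alpha,h>0$ and a locally bounded measurable function $w$, put
\[
(G_h^\alpha w)(t)=h^\alpha\sum_{i=0}^{j}a_i^\alpha\,\overline w_{j-i},\quad t\in[jh,(j+1)h),\qquad
\overline w_i=\frac1h\int_{ih}^{(i+1)h}w(\tau)\,d\tau .
\]
For $\alpha<1$, this is the divided difference $h^{\alpha-1}(\Delta_h^{1-\alpha}y)((j+1)h)$ of \cite{G19}, where $y=I^1w$.

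\begin{proposition}\label{P1}
Let $\alpha>0$ and $\nu=\min\{\alpha,1\}/2$. There is $C$, depending only on $\alpha$, such that
\[
\|(I^\alpha w)(t)-(G_h^\alpha w)(t)\|\le Ch^\nu(t+h)^{\alpha-\nu}\esssup_{\tau\le t+h}\|w(\tau)\|,\quad t\ge0.
\]
\end{proposition}
\begin{proof}
For $t=(j+r)h$ with $r\in[0,1)$, the difference equals
\[
h^\alpha\sum_{i=0}^j\int_0^1\big(k_\alpha(i+r-r')-a_i^\alpha\big)\,w((j-i+r')h)\,dr'.
\]
We have $\int_0^1|k_\alpha(i+r-r')-a_i^\alpha|\,dr'\le C(1+i)^{\alpha-2}\le C(1+i)^{\alpha-\nu-1}$, and the sum of these bounds does not exceed $C(1+j)^{\alpha-\nu}$.
\end{proof}

\subsection{Random Chains}

Let $\gamma\in(0,1)$. By $\zeta$ we denote a positive random variable with the Mittag-Leffler distribution (see \cite{Pollard,MS}), so that
\begin{equation}\label{zeta}
\E\,\zeta^m=\frac{\Gamma(1+m)}{\Gamma(1+\gamma m)}\quad(m\in[0,\infty)),\qquad \E\,e^{\omega\zeta}=E_\gamma(\omega)<\infty\quad(\omega\in\R).
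\end{equation}
In particular, this distribution is determined by its moments.

The numbers $c_i=-a_i^{-\gamma}$, $i\ge1$, are positive and have the generating function $c(q)=1-(1-q)^\gamma$. They form a probability distribution, known as the Sibuya distribution; this reading of the G.-L. coefficients is classical \cite{MS}. Start a walk at an integer $j\ge0$ and let it move down by independent steps with this distribution. List the non-negative points that it visits in increasing order. This gives a random \emph{chain}
\[
\pi=(j_0<j_1<\dots<j_N=j).
\]
The expectation over these finitely many chains is denoted by $\E_j$. For $l\le N$, let $\pi^{(l)}=(j_0,\dots,j_{N-l})$.

\begin{proposition}\label{P2}
For any $\beta>0$ and any function $\Phi$ of a chain,
\begin{equation}\label{chain}
\E_j\sum_{l=0}^Na_l^\beta\,\Phi(\pi^{(l)})=\sum_{i=0}^ja_i^{\gamma\beta}\,\E_{j-i}\Phi(\pi).
\end{equation}
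For any $\omega,T>0$, the quantities $\E_j\exp(\omega h^\gamma N)$ are bounded uniformly over small $h>0$ and $jh\le T$. If $h\to0$ and $jh\to t$, then $h^\gamma N$ converges in distribution to $t^\gamma\zeta$.
\end{proposition}
\begin{proof}
The probability that the walk is at $j-i$ after $l$ steps is the coefficient of $q^i$ in $c(q)^l$. Given this event, $\pi^{(l)}$ is distributed as the chain of a walk started at $j-i$. Since $\sum_la_l^\beta c(q)^l=(1-q)^{-\gamma\beta}$, we get (\ref{chain}).

Taking $\Phi=1$ and $\beta=m\in\mathbb N$ gives
\[
\E_j(N+1)\cdots(N+m)=m!\sum_{i\le j}a_i^{\gamma m}=m!\,a_j^{\gamma m+1}.
\]
After multiplication by $h^{\gamma m}$, the right-hand side tends to $m!\,t^{\gamma m}/\Gamma(1+\gamma m)$. So all moments of $h^\gamma N$ converge to those of $t^\gamma\zeta$, which proves the last claim. The same formula gives $\E_jN^m/m!\le q^{-j}(1-q)^{-\gamma m}$ for $q\in(0,1)$. Take $q=1-\mu h$, where $\mu^\gamma=2\omega$ and $\mu h\le1/2$. Summing the exponential series, we obtain $\E_j\exp(\omega h^\gamma N)\le2q^{-j}\le2e^{2\mu T}$.
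\end{proof}

\subsection{Tempered Fractional Integrals}

For $\alpha,\eps>0$, let $J$ be the convolution with $e^{-\eps t}k_\alpha(t)$, and let $\varpi(t)=(1+\eps t)^{-\alpha}$.

\begin{proposition}\label{P3}
Let $w$ be measurable and locally bounded, and let $z=x_0+I^\alpha w$. Then $\psi=z-Jw$ is continuously differentiable. If $\|z\|\le D\varpi$ on $[0,t_*]$, then
\[
\|\dot\psi(t)+\eps\psi(t)\|\le C_1\eps D\varpi(t),\quad t\in[0,t_*].
\]
The constant $C_1$ depends only on $\alpha$ and can be taken the same for all $\alpha$ in a compact subset of $(0,\infty)$.
\end{proposition}
\begin{proof}
By rescaling time, we may assume that $\eps=1$. Let $\mathcal E$ be the convolution with $e^{-t}$. Then $\mathcal E^{j+1}$ is the convolution with $q_j(t)=e^{-t}t^j/j!$. Comparing Laplace transforms, we find
\[
J=\sum_{j\ge0}a_j^{-\alpha}\mathcal E^jI^\alpha,\qquad \sum_{j\ge0}a_j^{-\alpha}\mathcal E^j1=\sum_{j\ge0}a_j^{1-\alpha}q_j .
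\]
Hence $\psi=-\sum_{j\ge1}a_j^{-\alpha}\mathcal E^jz+\sum_{j\ge0}a_j^{1-\alpha}q_j\,x_0$. Since $(d/dt+1)\mathcal E$ is the identity,
\[
\dot\psi+\psi=\alpha z-\Big(\sum_{j\ge0}a_{j+2}^{-\alpha}q_j\Big)*z+\sum_{j\ge0}a_{j+1}^{1-\alpha}q_j\,x_0 .
\]
The Poisson weights $q_j(t)$ with $j<t/2$ have exponentially small total mass. Therefore $\sum_j(1+j)^{-b}q_j(t)\le C(1+t)^{-b}$ for $b>0$, and the two series above are bounded by $C(1+t)^{-1-\alpha}$ and $C(1+t)^{-\alpha}$, respectively. It remains to note that $\|x_0\|\le D$ and, splitting the integral at $t/2$,
\[
\int_0^t(1+\tau)^{-1-\alpha}(1+t-\tau)^{-\alpha}\,d\tau\le\frac2\alpha(1+t/2)^{-\alpha}.\qedhere
\]
\end{proof}

\section{Conflict-Controlled System and Retention Problem}\label{S3}

For an order $\alpha>0$, consider the system
\begin{equation}\label{sys}
({}^CD^\alpha x)(t)=g(x(t),u(t),v(t)),\quad t\ge0,\quad x(0)=x_0\in\R^n,\quad u(t)\in P,\quad v(t)\in Q,
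\end{equation}
with a control $u$ and a disturbance $v$. The sets $P$ and $Q$ are compact subsets of Euclidean spaces. If $\alpha>1$, the remaining initial derivatives are taken to be zero. Throughout the paper, the following is assumed.
\begin{itemize}
\item[$(g.1)$] The function $g:\R^n\times P\times Q\to\R^n$ is continuous.
\item[$(g.2)$] There is $\lambda>0$ such that $\|g(x,u,v)-g(y,u,v)\|\le\lambda\|x-y\|$ for all $x,y,u,v$.
\end{itemize}
Consequently, $\|g(x,u,v)\|\le c_g(1+\|x\|)$ for some $c_g$. The motion generated by measurable $u(\cdot)$ and $v(\cdot)$ is the continuous solution of
\begin{equation}\label{vol}
x=x_0+k*g(x(\cdot),u(\cdot),v(\cdot))
\end{equation}
with $k=k_\alpha$. It is convenient to allow any kernel in (\ref{vol}). The solution exists and is unique by the contraction principle. By $(k.1)$ and $(k.2)$, the motions from $x_0$ are bounded and equicontinuous on each $[0,T]$. For $k=k_\alpha$, they have a common bound $Ce^{\omega t}$.

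The Hamiltonian of the system is
\[
H(x,s)=\min_{u\in P}\max_{v\in Q}\langle s,g(x,u,v)\rangle .
\]
It is Lipschitz in $x$ with the constant $\lambda\|s\|$. The Isaacs condition, which says that the minimum and the maximum commute, is not assumed. The next condition is imposed only where it is mentioned.
\begin{itemize}
\item[$(g.3)$] For every $s\in\R^n$, the function $H(\cdot,s)$ is convex.
\end{itemize}
It holds for $g=Ax+b(u,v)$ with any continuous $b$. It also holds for
\[
g=A(v)x+B(v)u+b(v)
\]
with a convex set $P$, because the maximum over $v$ is then jointly convex in $(x,u)$.

A \emph{control law} on $[0,T]$ consists of a partition $0=\tau_0<\dots<\tau_m=T$ and rules that assign to the history $x|_{[0,\tau_j]}$ a value $u_j\in P$, to be used on $[\tau_j,\tau_{j+1})$. A \emph{tube} is a family $W$ of non-empty closed sets $W(t)\subset\R^n$, $t\ge0$. A single set is regarded as a constant tube. The following notion is the usual one in positional differential games \cite{KS}.

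\begin{definition}\label{D1}
A tube $W$ is \emph{retained} from $x_0$ at the order $\alpha$ (or for the kernel $k$) if, for any $T>0$ and $\eps>0$, there is a control law such that $\dist(x(t),W(t))\le\eps$, $t\in[0,T]$, for every disturbance $v(\cdot)$.
\end{definition}

If there is no control, this simply means that all motions stay in $W$ for all $t\ge0$. See also Remark~\ref{R1} below.

\section{Guides and Mutual Aiming}\label{S4}

We use guides that are described through the Hamiltonian alone, as in the unification of differential games due to Krasovskii and Subbotin (see \cite{Sub}). Fix a kernel $k$ and an initial value $x_0$. Let $\mathcal S$ be the set of right-continuous step functions $s:[0,\infty)\to\R^n$ with finitely many jumps on bounded intervals. We call them \emph{signals}.

\begin{definition}
Let $\eta\ge0$. An \emph{$\eta$-guide} on $[0,T]$ is a mapping $s\mapsto w[s]$ of $\mathcal S$ into a bounded subset of $L^\infty([0,T],\R^n)$ with two properties. First, it is non-anticipative: if $s=s'$ on $[0,t)$, then $w[s]=w[s']$ a.e.\ on $[0,t)$. Second, the \emph{velocity} $w[s]$ and the \emph{motion} $z[s]=x_0+k*w[s]$ satisfy
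\begin{equation}\label{guide}
\langle s(t),w[s](t)\rangle\ge H(z[s](t),s(t))-\eta\|s(t)\|\quad\text{for a.e. }t .
\end{equation}
An \emph{exact guide} is defined on $[0,\infty)$ and is a $0$-guide on every $[0,T]$.
\end{definition}

The aiming in \cite{G19} uses the difference of the states and a Lyapunov inequality specific to $\alpha\le1$. To treat all orders, we aim along the accumulated difference of the velocities with a correction. This device goes back to Kryazhimskii \cite{Kry}.

\begin{lemma}\label{L1}
For any $\eta>0$ and any $\eta$-guide on $[0,T]$, there is a control law with the following property. For every disturbance, there is $s\in\mathcal S$ such that
\[
\|x(t)-z[s](t)\|\le 2e^{\omega T}\big(1+2\|k\|_{L^1(0,T)}\big)\,\eta,\quad t\in[0,T],
\]
where $\omega$ is taken from $(k.2)$ with $\mu=\lambda$.
\end{lemma}
\begin{proof}
Take a partition of diameter $\delta$ so small that $2\lambda\|x(t)-x(\tau)\|\le\eta$ for all motions and $|t-\tau|\le\delta$. On $[\tau_j,\tau_{j+1})$, we put
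\[
s(t)=s_j=y(\tau_j),\qquad u(t)=u_j\in\argmin_{u\in P}\max_{v\in Q}\langle s_j,g(x(\tau_j),u,v)\rangle,
\]
and $s=0$ after $T$. Here, with $w=w[s]$ and $z=z[s]$,
\[
y(t)=\int_0^t\big(g(x,u,v)-w-e\big)\,d\tau,\qquad e=\big(\lambda\|x-z\|+2\eta\big)\frac{s}{\|s\|},
\]
and $e=0$ where $s=0$. By $(k.3)$ and non-anticipativity, $y(\tau_j)$ is determined by $x|_{[0,\tau_j]}$. So this is a control law.

For a.e.\ $t\in[\tau_j,\tau_{j+1})$, the choice of $u_j$ and (\ref{guide}) give
\[
\langle s_j,g(x(t),u_j,v(t))\rangle\le H(x(t),s_j)+\eta\|s_j\|\le\langle s_j,w(t)+e(t)\rangle .
\]
Thus $\langle y(\tau_j),\dot y(t)\rangle\le0$. Also, $\|\dot y\|\le M$ with $M$ independent of $\delta$ and $v(\cdot)$. Hence $\|y(t)\|^2\le\|y(\tau_j)\|^2+M^2(t-\tau_j)^2$, and so $\|y(t)\|^2\le M^2T\delta$ on $[0,T]$. It follows that $\dot y\to0$ weakly$^*$ as $\delta\to0$, along any sequence of disturbances. By $(k.1)$, for small $\delta$ we have $\|k*\dot y\|\le\eta$ for all disturbances. Since $x-z=k*\dot y+k*e$,
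\[
\|x-z\|\le\big(1+2\|k\|_{L^1(0,T)}\big)\eta+\lambda\,k*\|x-z\|,
\]
and $(k.2)$ completes the proof.
\end{proof}

\begin{lemma}\label{L2}
If a tube $W$ is retained, then there is an exact guide such that, for every $s\in\mathcal S$,
\[
z[s](t)\in W(t)\ \text{ for all }t\ge0,\qquad \|w[s](t)\|\le c_g(1+\|z[s](t)\|)\ \text{ a.e.}
\]
Moreover, every $z[s]$ is a locally uniform limit of motions of the system.
\end{lemma}
\begin{proof}
For $m\in\mathbb N$, take a law from Definition~\ref{D1} with $T=m$ and $\eps=1/m$. Given $s$, add to its partition the multiples of $1/m$ and the jump points of $s$. On each resulting interval $[t_i,t_{i+1})$, let the disturbance be a maximizer of $\langle s(t_i),g(x(t_i),u(t_i),v)\rangle$, selected by a fixed rule. Denote the resulting motion by $x_m[s]$ and the right-hand side $g$ along it by $w_m[s]$. The mapping $w_m$ is non-anticipative. By equicontinuity, on any fixed $[0,T]$ it is an $\eta_m$-guide with $\eta_m\to0$.

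Fix a free ultrafilter on $\mathbb N$. Let $w[s]$ be the weak$^*$ limit of $w_m[s]$ along it, taken on each bounded interval. The ultrafilter does not depend on $s$, so $w$ is non-anticipative. By $(k.1)$, $x_m[s]\to z[s]$ locally uniformly along the ultrafilter. Therefore inequality (\ref{guide}), the bound on the velocity and the estimate $\dist(x_m[s](t),W(t))\le1/m$ pass to the limit.
\end{proof}

\begin{corollary}\label{C1}
For any kernel $k$ and any $T,R,\eps>0$, there is $\delta>0$ with the following property. Let kernels $k'$ and $k''$ be within $\delta$ of $k$ in $L^1(0,T)$, and let $W$ be retained from $x_0\in B(R)$ for $k'$. Then the tube equal to $W(t)+B(\eps)$ for $t\le T$ and to $\R^n$ for $t>T$ is retained from $x_0$ for $k''$. In particular, the set of kernels for which a given tube is retained from $x_0$ is closed under $L^1$ convergence on bounded intervals.
\end{corollary}
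\begin{proof}
In $(k.2)$, one value of $\omega$ serves all kernels near $k$. So the constant of Lemma~\ref{L1} is uniform, and the velocities from Lemma~\ref{L2} have a common bound $M$ on $[0,T]$. Replacing $k'$ by $k''$ changes the motions of the guide by at most $2M\delta$ and turns it into a $2\lambda M\delta$-guide. Now apply Lemma~\ref{L1}.
\end{proof}

\begin{remark}\label{R1}
Let $P$ be convex and $g$ be affine in $u$. If $W$ is retained, then a single non-anticipative strategy $v(\cdot)\mapsto u(\cdot)$ ensures $x(t)\in W(t)$ exactly and for all $t\ge0$. Indeed, the motion depends continuously on $u(\cdot)$ in the weak$^*$ topology, so one can take the ultrafilter limit of the controls produced by the laws in Lemma~\ref{L2}. Under the Isaacs condition, the converse is also true. Playing maximin disturbances step by step against such a strategy gives $\eta$-guides in $W$ for all $\eta>0$, and Lemma~\ref{L1} applies.
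\end{remark}

\section{Subordination Principle}\label{S5}

We call a tube $W$ \emph{convex} if the sets $W(t)$ are convex and the support function $S_W(t,p)=\sup_{x\in W(t)}\langle p,x\rangle$ is Borel measurable in $t$. For $\gamma\in(0,1)$ and $\zeta$ from (\ref{zeta}), the \emph{subordinate tube} is
\[
W^\gamma(t)=\big\{x\in\R^n:\ \langle p,x\rangle\le\E\,S_W(t^\gamma\zeta,p)\ \text{ for all }p\in\R^n\big\}.
\]
Thus $W^\gamma(t)$ is the average of the sets $W(t^\gamma\zeta)$. If $W$ is retained at some order, then $W(\tau)$ meets $B(Ce^{\omega\tau})$ by Lemma~\ref{L2}. In this case the expectation is well defined in $(-\infty,+\infty]$.

\begin{theorem}\label{T1}
Let $(g.1)$ and $(g.2)$ hold, $0<\alpha<\beta$ and $\gamma=\alpha/\beta$.
\begin{itemize}
\item[\rm(a)] Assume $(g.3)$. If a convex tube $W$ is retained from $x_0$ at the order $\beta$, then $W^\gamma$ is retained from $x_0$ at the order $\alpha$.
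\item[\rm(b)] Conversely, suppose that this implication holds for all $x_0$, all convex tubes and all the right-hand sides $g+b$, $b\in\R^n$. Then $(g.3)$ holds.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take the exact guide of the order $\beta$ given by Lemma~\ref{L2}. Denote its velocities by $V[s]$ and its motions by $Z[s]$. By $(k.2)$,
\begin{equation}\label{growth}
\|V[s](\tau)\|+\|Z[s](\tau)\|\le Ce^{\omega\tau}.
\end{equation}
Fix $T>0$ and a small $h>0$, and put $\theta=h^\gamma$.

\emph{Step 1: the ensemble.} For a signal $s$ and a chain $\pi=(j_0,\dots,j_N)$, define a signal $s^\pi$ by
\[
s^\pi((l+r)\theta)=s((j_l+r)h),\quad l=0,\dots,N,\quad r\in[0,1),
\]
and $s^\pi=0$ afterwards. In words, only the cells of the grid listed in $\pi$ are kept, and each is stretched to the length $\theta$. For $t=(j+r)h$ with $r\in[0,1)$, put
\[
w(t)=\E_jV[s^\pi]((N+r)\theta),\qquad \bar z(t)=\E_jZ[s^\pi]((N+r)\theta),\qquad z=x_0+I^\alpha w .
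\]
These expectations are finite sums. The restriction of $s^\pi$ to $[0,(N+r)\theta)$ depends only on $s|_{[0,t)}$, so the mapping $s\mapsto w$ is non-anticipative. By (\ref{growth}) and Proposition~\ref{P2}, $w$ is bounded on $[0,T+1]$ uniformly in $s$ and $h$.

Every chain that ends at $j$ has the same current signal, $s^\pi((N+r)\theta)=s(t)$. Hence (\ref{guide}), $(g.3)$ and Jensen's inequality give
\begin{equation}\label{jensen}
\langle s(t),w(t)\rangle\ge\E_jH\big(Z[s^\pi]((N+r)\theta),s(t)\big)\ge H(\bar z(t),s(t))\quad\text{for a.e. }t .
\end{equation}

\emph{Step 2: the mean moves with the order $\alpha$.} Let $\Phi(\pi)$ be the mean value of $V[s^\pi]$ over its last cell $[N\theta,(N+1)\theta)$. Then $\E_i\Phi(\pi)=\overline w_i$. By non-anticipativity, the mean value of $V[s^\pi]$ over $[(N-l)\theta,(N-l+1)\theta)$ equals $\Phi(\pi^{(l)})$. Since $\theta^\beta=h^\alpha$, identity (\ref{chain}) reads
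\[
\E_j\big(G_\theta^\beta V[s^\pi]\big)((N+r)\theta)=(G_h^\alpha w)(t).
\]
Apply Proposition~\ref{P1} to both sides. The right-hand side differs from $z(t)-x_0$ by $o(1)$. With $\nu=\min\{\beta,1\}/2$, the left-hand side differs from $\bar z(t)-x_0$ by at most
\[
C\theta^\nu\,\E_j\big[((N+2)\theta)^{\beta-\nu}e^{\omega(N+2)\theta}\big],
\]
which is $O(\theta^\nu)$ by Proposition~\ref{P2}. Thus $\bar z-z\to0$ as $h\to0$, uniformly in $s$ and $t\in[0,T]$. In view of (\ref{jensen}), the mapping $s\mapsto w$ is an $\eta_h$-guide of the order $\alpha$ on $[0,T]$, where $\eta_h\to0$.

\emph{Step 3: the position of the mean.} Put $S_0(\tau,p)=\sup_s\langle p,Z[s](\tau)\rangle$. This function is sublinear in $p$ and jointly continuous, since the motions $Z[s]$ are locally equicontinuous. Also, $S_0\le S_W$ and $|S_0|\le C\|p\|e^{\omega\tau}$. We have
\[
\langle p,\bar z(t)\rangle\le\E_jS_0((N+r)\theta,p)\longrightarrow\E\,S_0(t^\gamma\zeta,p)\quad\text{as }h\to0 .
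\]
The convergence is uniform in $t\in[0,T]$ and $\|p\|\le1$. Indeed, Proposition~\ref{P2} gives convergence in distribution and uniform integrability along any sequence with $h\to0$ on which $t$ and $p$ converge. The limit is the support function of a compact convex subset of $W^\gamma(t)$. Consequently, $\dist(\bar z(t),W^\gamma(t))\to0$ uniformly in $s$ and $t\in[0,T]$, and the same holds for $z$. Lemma~\ref{L1} now proves (a).

\medskip
(b) Fix $x_0,e\in\R^n$ and a vector $s\ne0$. Take $b=e/\kappa$, where $\kappa\in(0,1]$. Rescale time by the factor $\kappa^{1/\beta}$ at the order $\beta$ and by $\kappa^{1/\alpha}$ at the order $\alpha$. In both cases the right-hand side becomes $e+\kappa g$. Since $(\kappa^{1/\alpha})^\gamma=\kappa^{1/\beta}$, the relation between $W$ and $W^\gamma$ is preserved. So the implication in (a) holds for $e+\kappa g$.

Put $\varphi=H(\cdot,s)$ and, for $\mu\in\{\alpha,\beta\}$,
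\[
\ell_\mu(t)=x_0+\frac{t^\mu}{\Gamma(1+\mu)}\,e,\qquad F_\mu(t)=\langle s,\ell_\mu(t)\rangle+\kappa\,I^\mu[\varphi\circ\ell_\mu](t).
\]
All motions of the order $\mu$ satisfy $\|x(t)-\ell_\mu(t)\|\le C\kappa e^{\omega t}$, with $C$ and $\omega$ independent of $\kappa$. At the order $\beta$, the laws $u_j\in\argmin_u\max_v\langle s,g(x(\tau_j),u,v)\rangle$ with fine partitions therefore retain the tube of half-spaces
\[
W(t)=\{x:\langle s,x\rangle\le F_\beta(t)+C\kappa^2e^{\omega t}\}.
\]
By assumption, $W^\gamma$ is retained at the order $\alpha$. Let $z$ be the motion of the guide from Lemma~\ref{L2} for the constant signal $s$. It obeys the same bound on $z-\ell_\alpha$ as the motions of the system. Integrating (\ref{guide}) and using $z(1)\in W^\gamma(1)$, we get
\[
F_\alpha(1)-C\kappa^2\le\langle s,z(1)\rangle\le\E F_\beta(\zeta)+C\kappa^2 .
\]
By (\ref{zeta}), $\E\,\ell_\beta(\zeta)=\ell_\alpha(1)$. Dividing by $\kappa$ and letting $\kappa\to0$ gives
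\begin{equation}\label{nec}
\E\,I^\beta[\varphi\circ\ell_\beta](\zeta)-I^\alpha[\varphi\circ\ell_\alpha](1)\ge0 .
\end{equation}

Inequality (\ref{nec}) is linear in $\varphi$ and holds for all $x_0$ and $e$. So it also holds for every mollification $\widetilde\varphi$ of $\varphi$. As $\varphi$ is Lipschitz, $\widetilde\varphi$ has bounded third derivatives. Replace $e$ by $\delta e$ and expand $\widetilde\varphi$ at $x_0$. By (\ref{zeta}), the term $\delta^m\partial_e^m\widetilde\varphi(x_0)/m!$ enters (\ref{nec}) with the factor
\[
\frac1{\Gamma(1+(m+1)\alpha)}\left(\frac{\Gamma(1+m\beta)}{\Gamma(1+\beta)^m}-\frac{\Gamma(1+m\alpha)}{\Gamma(1+\alpha)^m}\right),\quad m=0,1,2,
\]
and the remainder is $O(\delta^3)$. The factor vanishes for $m=0,1$. It is positive for $m=2$, because $\Gamma'/\Gamma$ is strictly increasing. Hence $\partial_e^2\widetilde\varphi(x_0)\ge0$. All mollifications of $\varphi$ are therefore convex, and so is $\varphi$.
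\end{proof}

For $g=Ax$ and $W(t)=\{E_\beta(t^\beta A)x_0\}$, the set $W^\gamma(t)$ is the single point $E_\alpha(t^\alpha A)x_0$. In this case, Theorem~\ref{T1}(a) is the classical subordination formula.

For a convex function $\sigma:\R^n\to\R$, define the optimal guaranteed result on the half-line by
\[
\rho_\alpha(x_0)=\sup_{T>0}\ \inf_{\text{laws on }[0,T]}\ \sup_{v(\cdot)}\ \max_{t\in[0,T]}\sigma(x(t)).
\]

\begin{corollary}\label{C2}
Let $(g.1)$--$(g.3)$ hold, $0<\alpha<\beta$, $\gamma=\alpha/\beta$, and let $f$ be a Borel function. If the tube $\{x:\sigma(x)\le f(t)\}$ is retained from $x_0$ at the order $\beta$, then $\{x:\sigma(x)\le\E f(t^\gamma\zeta)\}$ is retained from $x_0$ at the order $\alpha$. The function $\alpha\mapsto\rho_\alpha(x_0)$ is non-decreasing and left-continuous on $(0,\infty)$.
\end{corollary}
\begin{proof}
Let $\sigma^*$ be the convex conjugate of $\sigma$. For the first tube $W$, we have $S_W(\tau,p)\le f(\tau)+\sigma^*(p)$. Hence $\sigma(x)=\sup_p(\langle p,x\rangle-\sigma^*(p))\le\E f(t^\gamma\zeta)$ on $W^\gamma(t)$. Since motions are bounded on each $[0,T]$, the inequality $\rho_\alpha(x_0)\le c$ holds exactly when the set $\{\sigma\le c\}$ is retained. So monotonicity is the case of a constant $f$, and left-continuity follows from Corollary~\ref{C1}.
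\end{proof}

For example, a guaranteed bound $\|x(t)\|\le ME_\beta(-\mu t^\beta)$ with $\beta\le1$ becomes $\|x(t)\|\le ME_\alpha(-\mu t^\alpha)$, with the same $M$ and $\mu$.

\section{Example 1}\label{S6}

Without $(g.3)$, even boundedness can be lost when the order is lowered. Let $\chi$ be a smooth compactly supported function with $\chi(x)=x$ on $[-1,1]$. Consider the system
\[
{}^CD^\alpha x_1=v-x_1,\qquad {}^CD^\alpha x_2=\chi(x_1)(v-x_1),\qquad |v|\le1,\qquad x(0)=0 .
\]
For $\alpha\le1$, the function $x_1$ is the convolution of $v$ with the probability density whose Laplace transform is $1/(1+q^\alpha)$. So $|x_1|\le1$. At the order one, $x_2=x_1^2/2$, and all motions stay in the square $[-1,1]^2$.

Now let $\alpha<1$, $v(t)=\sin t$ and $G=1/(1+i^\alpha)$. As $t\to\infty$,
\[
x_1=\operatorname{Im}(Ge^{it})+o(1),\qquad v-x_1=\operatorname{Im}(i^\alpha Ge^{it})+o(1).
\]
The product equals $\frac12|G|^2\cos(\alpha\pi/2)$ plus a harmonic of frequency two plus $o(1)$. The fractional integral of the harmonic is bounded. Hence
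\[
x_2(t)\sim\frac{|G|^2\cos(\alpha\pi/2)}{2\,\Gamma(1+\alpha)}\,t^\alpha,
\]
and no bounded set is retained at any order $\alpha<1$.

\section{Critical Order of Stabilizability}\label{S7}

\begin{definition}\label{D3}
System (\ref{sys}) is \emph{stabilizable} at the order $\alpha$ if there are $r>0$ and a non-increasing function $f:[0,\infty)\to(0,\infty)$ tending to zero such that the tube $B(f(t))$ is retained from every $x_0\in B(r)$.
\end{definition}

For an ordinary system, a slow decay estimate is improved by restarting the motion. The memory of a fractional system prevents this. Instead, we keep launching new guides whose weights fade exponentially, and aim the system at their weighted sum.

\begin{lemma}\label{L3}
Let $(g.1)$--$(g.3)$ hold, and let the system be stabilizable at an order $\beta$. Then there are $C,r_1>0$ such that, for all $\alpha$ in a neighbourhood of $\beta$, the tube $B(C\|x_0\|(1+t)^{-\alpha})$ is retained at the order $\alpha$ from every $x_0\in B(r_1)$.
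\end{lemma}

\begin{proof}
Let $r$ and $f$ be taken from Definition~\ref{D3}. We first note that
\begin{equation}\label{H0}
H(0,s)\le0,\quad s\in\R^n .
\end{equation}
Otherwise, consider the guide from Lemma~\ref{L2} with a constant signal $s$ such that $H(0,s)>0$. Since $z(t)\to0$, we have $\langle s,w(t)\rangle\ge c>0$ for a.e.\ large $t$. Then $\langle s,z(t)-x_0\rangle\ge ct^\beta/\Gamma(1+\beta)-O(t^{\beta-1})\to\infty$, a contradiction.

\emph{Step 1: choice of constants.} We consider only $\alpha\in[\beta/2,2\beta]$, and take $C_1$ from Proposition~\ref{P3} for this range. Put
\[
F_0=\frac{f(0)+1}r,\quad M=\frac{c_g(f(0)+2)}r,\quad C_2=\sup_{\tau\ge0}(1+\tau)^{2\beta}e^{-\tau/2},\quad K=4C_1(2F_0C_2+1),
\]
and $r_1=r/(2+2K)$. Since $f(t)\to0$, we can choose $\vartheta\in(0,1]$ and then $\eps>0$ so that the functions $F=(f+\vartheta)/r$ and $\Omega(t)=(1+\eps t)^{2\beta}$ satisfy
\begin{equation}\label{abel}
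\eps\int_0^\infty e^{-\eps t}\,\Omega(t)F(t)\,dt<\frac1{8C_1}.
\end{equation}
For $\varpi(t)=(1+\eps t)^{-\alpha}$ and $0\le\tau\le t$, we have
\begin{equation}\label{weights}
\varpi(t-\tau)\le\Omega(\tau)\varpi(t),\qquad 1/\varpi(t)\le\Omega(t)\le C_2e^{\eps t/2}.
\end{equation}
Next, choose $T$ so large that, for all $\alpha\in[\beta/2,2\beta]$,
\begin{equation}\label{tail}
F_0e^{-\eps T/2}+M\int_T^\infty e^{-\eps t/2}\big(k_\alpha(t-T)+k_\alpha(t)\big)\,dt\le\frac1{4C_2}.
\end{equation}
By Corollary~\ref{C1} and Lemma~\ref{L2}, the following holds for all $\alpha$ close to $\beta$. From every point of the sphere $\|x\|=r$ there starts an exact guide of the order $\alpha$ whose motions are bounded by $rF(t)$ and whose velocities are bounded by $rM$ on $[0,T]$. Fix such an $\alpha$ and such guides.

\emph{Step 2: launching the guides.} Fix $x_0\in B(r_1)$ and a horizon $T'$ that is a multiple of $T$. Let $h=T/L$ with a large $L\in\mathbb N$, and $t_i=ih$. Given a signal $s$, we define vectors $\xi_0,\xi_1,\dots$ recursively.

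Suppose that $\xi_i\ne0$ is known. At the time $t_i$, launch the guide from the point $r\xi_i/\|\xi_i\|$ with the signal $s(t_i+\cdot)$. Let $V_i$ equal its velocity multiplied by $\|\xi_i\|/r$ on $[t_i,t_i+T)$, and zero elsewhere. If $\xi_i=0$, let $V_i=0$. Put $Z_i=\xi_i+I^\alpha V_i$. Then $\|V_i\|\le M\|\xi_i\|$ and
\begin{equation}\label{part}
\begin{aligned}
\|Z_i(t_i+\tau)\|&\le F(\tau)\|\xi_i\|,&&\tau\in[0,T],\\
\|\dot Z_i(t_i+\tau)\|&\le M\big(k_\alpha(\tau-T)+k_\alpha(\tau)\big)\|\xi_i\|,&&\tau>T .
\end{aligned}
\end{equation}
The second bound uses the monotonicity of $k_\alpha$. Let $e_i(t)=e^{-\eps(t-t_i)}$ for $t\ge t_i$ and $e_i(t)=0$ for $t<t_i$. Define
\[
w=\sum_ie_iV_i,\qquad z=x_0+I^\alpha w,\qquad \bar z(t)=\sum_{t-T<t_i\le t}e_i(t)Z_i(t),\qquad R(t)=\sum_{t_i\le t-T}e_i(t)Z_i(t).
\]
The vector $\xi_j$ is determined by the condition $\bar z(t_j)=z(t_j)$. This is possible because $z(t_j)$ depends only on the earlier guides, while $\xi_j$ enters $\bar z(t_j)$ as a summand. In particular, $\xi_0=x_0$. The mapping $s\mapsto w$ is non-anticipative.

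With $J$ and $\psi=z-Jw$ as in Proposition~\ref{P3}, we have $e_iZ_i=e_i\xi_i+J(e_iV_i)$. Summing over $i$ at the time $t_j$ gives
\[
\sum_{i\le j}e_i(t_j)\xi_i=\psi(t_j)+R(t_j).
\]
Subtract the same equality for $j-1$, multiplied by $e^{-\eps h}$. Using (\ref{part}), for $j\ge1$ we obtain
\begin{equation}\label{rec}
\|\xi_j\|\le\int_{t_{j-1}}^{t_j}\|\dot\psi+\eps\psi\|\,dt+\sum_{i<j}b_{j-i}\|\xi_i\|,
\end{equation}
where $b_l=0$ for $l<L$, $b_L=F_0e^{-\eps T}$, and
\[
b_l=Me^{-\eps t_l}\int_{t_{l-1}}^{t_l}\big(k_\alpha(t-T)+k_\alpha(t)\big)\,dt,\quad l>L .
\]
By (\ref{tail}), $\sum_lb_le^{\eps t_l/2}\le1/(4C_2)\le1/4$. Define $d_0=1$ and $d_j=\sum_{i<j}b_{j-i}d_i$. Then
\begin{equation}\label{sums}
\sum_jd_je^{\eps t_j/2}\le2,\qquad\sum_lb_l\,\Omega(t_l)\le\frac14 .
\end{equation}

\emph{Step 3: the decay estimate.} Put $D=\big(2F_0C_2+1+K/(8C_1)\big)\|x_0\|$. We claim that, for $h$ small enough independently of $s$, and for all $t_j\le T'$,
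\begin{equation}\label{claim}
\|z\|\le D\varpi\ \text{ on }[0,t_j],\qquad\|\xi_j\|\le\big(d_j+K\eps h\,\varpi(t_j)\big)\|x_0\| .
\end{equation}
This is true for $j=0$. Assume it for all indices below $j$. If $\eps h\le1$, then $\eps h\sum_{l\ge0}e^{-\eps t_l}\le2$, and so
\begin{equation}\label{mass}
\sum_ie_i(t)\|\xi_i\|\le(2+2K)\|x_0\|,\quad t<t_j .
\end{equation}
For small $h$, the Riemann sums of the integral in (\ref{abel}) satisfy the same inequality. Thus, by (\ref{weights}), (\ref{part}) and (\ref{sums}), for $i<j$,
\[
\|z(t_i)\|=\|\bar z(t_i)\|\le\sum_{l\le i}e^{-\eps t_l}F(t_l)\|\xi_{i-l}\|
\le\Big(2F_0e^{-\eps t_i/2}+\frac{K\varpi(t_i)}{8C_1}\Big)\|x_0\|\le(D-\|x_0\|)\varpi(t_i).
\]
By (\ref{mass}), $\|w\|\le M(2+2K)\|x_0\|$ on $[0,t_j)$. So the oscillation of $z$ on each cell of $[0,t_j]$ is $o(1)\|x_0\|$ as $h\to0$, uniformly in $j$ and $s$. Since $\varpi$ is continuous and positive on $[0,T']$, the first inequality in (\ref{claim}) follows.

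For small $h$, we also have $\varpi(t_{j-1})\le2\varpi(t_j)$. By Proposition~\ref{P3} and the choice of $K$, the integral in (\ref{rec}) is at most
\[
2C_1D\,\eps h\,\varpi(t_j)=\tfrac34K\eps h\,\varpi(t_j)\|x_0\| .
\]
By (\ref{weights}) and (\ref{sums}), the sum in (\ref{rec}) is at most $\big(d_j+\frac14K\eps h\,\varpi(t_j)\big)\|x_0\|$. This proves (\ref{claim}), and hence (\ref{mass}) holds for all $t<T'$.

\emph{Step 4: aiming.} By (\ref{mass}) and the choice of $r_1$, the numbers $e_i(t)\|\xi_i\|/r$ have sum at most one. So $\bar z(t)$ is a convex combination of the origin and the current positions of the guides launched in $(t-T,t]$. The vector $w(t)$ is the same combination of zero and their velocities. From (\ref{guide}), (\ref{H0}) and $(g.3)$, we get
\[
\langle s(t),w(t)\rangle\ge H(\bar z(t),s(t))\quad\text{for a.e. }t\in[0,T'] .
\]
The functions $\bar z$ and $z$ agree at the grid points. On each $[t_j,t_{j+1})$, the set of summands in $\bar z$ is fixed, and by (\ref{mass}) and $(k.1)$ the oscillations of $\bar z$ and $z$ tend to zero uniformly. Therefore $s\mapsto w$ is an $\eta_h$-guide on $[0,T']$ with $\eta_h\to0$, and its motions lie in $B(D\varpi(t))$. Neither $D$ nor $\eps$ depends on $T'$ or $\alpha$. Lemma~\ref{L1} completes the proof.
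\end{proof}

\begin{theorem}\label{T2}
Let $(g.1)$--$(g.3)$ hold. There is $\alpha_*\in[0,\infty]$ such that system (\ref{sys}) is stabilizable at an order $\alpha>0$ if and only if $\alpha<\alpha_*$. For every such $\alpha$, there are $C,r>0$ such that the tube
\[
\{x:\ \|x\|\le C\|x_0\|(1+t)^{-\alpha}\}
\]
is retained from every $x_0\in B(r)$.
\end{theorem}
\begin{proof}
If $f$ is non-increasing and tends to zero, then so does $\E f(t^\gamma\zeta)$. By Corollary~\ref{C2}, stabilizability at an order implies stabilizability at all lower orders. By Lemma~\ref{L3}, the set of these orders is open, and the stated rate is attainable at each of them.
\end{proof}

In particular, the ordinary system is stabilizable exactly when $\alpha_*>1$. For linear systems without control, Theorem~\ref{T2} takes the following form.

\begin{corollary}\label{C3}
Let $\mathcal A$ be a compact set of $n\times n$ matrices. Let $f_\alpha(t)$ be the supremum of $\|x(t)\|$ over the motions of ${}^CD^\alpha x=A(t)x$ with $\|x_0\|\le1$ and measurable $A(t)\in\mathcal A$. There is $\alpha_*$ such that $f_\alpha(t)=O(t^{-\alpha})$ for $\alpha<\alpha_*$, and $f_\alpha(t)$ does not tend to zero for $\alpha\ge\alpha_*$.
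\end{corollary}

For a single invertible matrix with eigenvalues $\lambda_i$, this is Matignon's threshold $\alpha_*=\frac2\pi\min_i|\arg\lambda_i|$. The rate cannot be improved in general, since $E_\alpha(-t^\alpha)\sim t^{-\alpha}/\Gamma(1-\alpha)$ for $\alpha\in(0,2)\setminus\{1\}$. For a family, $\alpha_*$ can be smaller than the threshold of each of its members. The Markus--Yamabe example \cite{MY} gives a compact family of Hurwitz matrices with $\alpha_*\le1$.

\section{Reduction to an Ordinary Differential Game}\label{S8}

A transfer from a lower order to the order one is possible when the disturbance can prevent progress in any given direction, that is, when $H\ge0$.

\begin{theorem}\label{T3}
Let $(g.1)$ and $(g.2)$ hold, and let $H(x,s)\ge0$ for all $x,s$. If a closed set $W$ is retained from $x_0$ at some order $\alpha>0$, then it is retained from $x_0$ at the order one. If $(g.3)$ also holds, $W$ is convex and $\alpha<1$, then the converse is true. In particular, under $(g.3)$, $\rho_\alpha(x_0)=\rho_1(x_0)$ for all $\alpha\in(0,1)$ and all convex $\sigma$.
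\end{theorem}
\begin{proof}
Let $V$ and $Z$ be the velocities and the motions of the exact guide of the order $\alpha$ from Lemma~\ref{L2}. Fix $\eps,\Theta>0$ and put
\[
t(\theta)=T(1-e^{-\theta/\eps}),\qquad\kappa(\theta)=\Gamma(\alpha)\,\eps\,(T-t(\theta))^{-\alpha},\qquad\theta\in[0,\Theta],
\]
where $T$ is so large that $\kappa\le1$. Given a signal $s$, let $\hat s(t(\theta))=s(\theta)$ for $\theta<\Theta$, and $\hat s=0$ afterwards. Define
\[
w(\theta)=V[\hat s](t(\theta))/\kappa(\theta),\qquad z(\theta)=Z[\hat s](t(\theta))\in W .
\]
For $\theta'<\theta$, a direct calculation gives
\[
k_\alpha(t(\theta)-t(\theta'))\,\kappa(\theta')\,\frac{dt}{d\theta}(\theta')=k^\eps(\theta-\theta'),\qquad k^\eps(\theta)=(1-e^{-\theta/\eps})^{\alpha-1}.
\]
Thus $z=x_0+k^\eps*w$. Since $H\ge0$, we have $\langle s,w\rangle\ge H(z,s)/\kappa\ge H(z,s)$. So $s\mapsto w$ is a $0$-guide on $[0,\Theta]$ for the kernel $k^\eps$. As $\Theta$ is arbitrary, Lemma~\ref{L1} shows that $W$ is retained for $k^\eps$. Finally, $\int_0^\infty|k^\eps-1|\,d\theta=O(\eps)$, and Corollary~\ref{C1} shows that $W$ is retained for $k_1=1$. The converse follows from Theorem~\ref{T1}(a), because $W^\gamma=W$ for a closed convex set.
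\end{proof}

\section{Example 2}\label{S9}

Suppose that the right-hand side of a system satisfying $(g.1)$--$(g.3)$ is multiplied by an unknown gain with values in $[0,1]$. The new Hamiltonian is $\max\{H,0\}$, so all the assumptions of Theorem~\ref{T3} hold. The simplest case is
\[
{}^CD^\alpha x=v(t)Ax,\qquad v(t)\in[0,1].
\]
Here the ordinary problem is solved explicitly. For every convex $\sigma$ and every $\alpha\in(0,1]$, we obtain
\[
\sup_{v(\cdot)}\ \sup_{t\ge0}\sigma(x(t))=\sup_{\tau\ge0}\sigma(e^{\tau A}x_0).
\]
Let $A$ be the rotation of the plane through an angle $\phi\in(0,\pi/2)$, and let $\alpha<2\phi/\pi$. With any constant positive gain, the system is asymptotically stable by Matignon's theorem. With variable gains, the motions from any $x_0\ne0$ have no common bound.

\section{Conclusion}\label{S10}

For time-invariant Lipschitz conflict-controlled systems whose Hamiltonian is convex in the state, mutual aiming transfers convex guarantees from any order to all lower orders. The convexity is necessary if the subordination principle is to hold for all constant drifts as well. In this class, a solution of an ordinary $n$-dimensional game gives guarantees on the whole half-line for every order below one. For constant convex sets, these guarantees are exact when the Hamiltonian is non-negative. Local uniform stabilizability in this class is governed by a single critical order, below which the rate $t^{-\alpha}$ is always attainable.

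We have not given a method for computing $\alpha_*$. It also remains open whether, in Corollary~\ref{C3} with $\alpha_*>0$, the growth of $f_\alpha$ is exponential for every $\alpha>\alpha_*$.

\end{document}
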